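# Sharp Batch-Size Thresholds for Thompson Sampling in Batched Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast adversarially chosen batches may grow before Gaussian Thompson sampling loses its almost sure logarithmic regret. Kalkanlı and Özgür showed that a batch starting at time $T$ may have length $T^{1-\epsilon}$. For a general family of growth rates, we give a necessary and sufficient condition on the rewards. If it holds, the regret has the same asymptotics as with immediate feedback. If it fails, an adversary makes the regret exceed every multiple of $\log T$. Finite variance alone permits length $Te^{-c\sqrt{\log T}}$. Gaussian rewards of variance $\sigma^2$ permit $T(\log T)^{1-\gamma}$ exactly when $\gamma>\sigma^2$. Rewards in $[0,1]$ permit $T(\log T)^{3/4}$. None of these exponents can be improved. When the agent chooses the batches, we show that $\omega(\log\log T)$ batches are necessary and sufficient.

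## I. INTRODUCTION

An agent in a multi-armed bandit must learn which arm is best while paying for every pull of an inferior one. In clinical trials and online experiments, rewards arrive in groups, and her policy is frozen between arrivals. Perchet et al. [1] and Gao et al. [2] designed elimination algorithms for this batched setting. Qiao and Wu [3] bounded the expected regret of such algorithms when the batches are imposed from outside.

Kalkanlı and Özgür [4] studied unmodified Thompson sampling with Gaussian priors [5]. They proved that its random regret satisfies $R(T)/\log T\to\sum_{i\ge2}2/\Delta_i$ almost surely whenever the adversarially chosen batch end points obey

$$\limsup_{j\to\infty}\frac{\log(T_{j+1}-T_j)}{\log T_j}<1. \tag{1}$$

They describe (1) as subexponential growth and conclude that $\omega(\log T)$ batches suffice. However, (1) forces at least order $T^\epsilon$ batches for some $\epsilon>0$, so their theorem does not cover the range in between. Later limit theorems for the arm counts of Thompson sampling [6]–[8] assume immediate feedback.

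For batches chosen by the agent, the iPASE scheme of [4] keeps the constant above with $O(\log T)$ batches. Karbasi et al. [9] obtained expected regret guarantees with $O(\log T)$ batches. Kalkanlı and Özgür [10] reached $O(\log\log T)$ batches in expectation, but lose a constant factor in the regret bound. For expected regret, Jin et al. [11] gave a different anytime algorithm that is asymptotically optimal with $\log\log T$ batches times an iterated logarithm. They also proved that $O(\log\log T)$ batches do not suffice.

In this paper, we replace (1) by an exact criterion. The permissible batch length depends on the upper tails of the suboptimal rewards. For bounded rewards, batches may grow faster than geometrically. For unit-variance Gaussian rewards, which are the rewards the algorithm presumes, an adversary who never more than doubles the elapsed time already destroys logarithmic regret. We also give a fixed subexponential grid on which the algorithm fails, so the $\omega(\log T)$ reading of (1) is false. Finally, we prove the almost sure counterpart of the threshold in [11] for unmodified Thompson sampling. All our results concern random regret, as in [4]. We make no claim about expected regret.

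## II. PRELIMINARIES

### A. Batched Multi-Armed Bandit

We use the model of [4]. There are $I\ge2$ arms. The reward vectors $(Y_{i,t})_{i\le I}$ are i.i.d. in $t$, with means $\mu_i$ and finite variances. We assume $\Delta_i=\mu_1-\mu_i>0$ for $i\ge2$, and write

$$d_i=\frac{\Delta_i^2}{2},\qquad C^*=\sum_{i=2}^I\frac{2}{\Delta_i}=\sum_{i=2}^I\frac{\Delta_i}{d_i}.$$

At time $t$ the agent plays $A_t$. Let $\mathcal H_t$ be the history of actions and collected rewards, and let $N_i(T)$ count the pulls of arm $i$ up to time $T$. The regret is $R(T)=\sum_{t\le T}(Y_{1,t}-Y_{A_t,t})$.

A *batching scheme* is a sequence of finite integers $0=T_0<T_1<\cdots$, with $T_{j+1}$ a function of $\mathcal H_{T_j}$. It may belong to an adversary or to the agent. Batch $j$ is the interval $(T_j,T_{j+1}]$, and its length is $\ell_j=T_{j+1}-T_j$. The number of completed batches is $B(T)=\max\{j:T_j\le T\}$.

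### B. Thompson Sampling

Define

$$\hat\mu_i(T)=\frac{\sum_{t\le T}\mathbf 1_{\{A_t=i\}}Y_{i,t}}{1+N_i(T)},\qquad \hat\sigma_i^2(T)=\frac1{1+N_i(T)}.$$

At each time in batch $j$, the agent draws independent $\theta_i\sim\mathcal N(\hat\mu_i(T_j),\hat\sigma_i^2(T_j))$ and plays the arm with the largest draw.

The probability $p_i(t)=\mathbb P(A_t=i\mid\mathcal H_{t-1})$ has a constant value $p_{i,j}\in(0,1)$ during batch $j$. Let $\pi_j$ be the second largest of $p_{1,j},\dots,p_{I,j}$. The *effort* given to arm $i$ is $S_i(T)=\sum_{t\le T}p_i(t)$, and batch $j$ contributes $a_{i,j}=\ell_jp_{i,j}$ to it.

We use three facts from [4, Section V and Appendix C]. They hold almost surely for every batching scheme.

- **(i)** $N_i(T)\to\infty$ for every $i$, $N_1(T)/T\to1$, and $p_{1,j}\to1$. In particular, $\pi_j=\max_{i\ge2}p_{i,j}$ for large $j$.
- **(ii)** $N_i(T)\sim S_i(T)$ for every $i$, and $R(T)\sim\sum_{i\ge2}\Delta_iS_i(T)$.
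- **(iii)** $-\log p_{i,j}\sim d_iN_i(T_j)$ for every $i\ge2$.

## III. MAIN RESULTS

### A. An Exact Criterion for Adversarial Batch Structures

A *gauge* is a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(x)\ge\log x$ for large $x$. It is strictly increasing. Put

$$H=e^{\varphi},\qquad h=H^{-1},\qquad r=\lim_{x\to\infty}\frac{\varphi(x)}x .$$

The associated batch envelope is

$$L(T)=T\,(\log T)\,e^{-h(\log T)},\qquad T\ge3.$$

For a suboptimal arm $i$, define

$$Z^{(i)}=\Delta_i\Big(Y_{i,1}-\frac{\mu_1+\mu_i}2\Big).$$

This is the log-likelihood ratio of $\mathcal N(\mu_1,1)$ to $\mathcal N(\mu_i,1)$ at a reward of arm $i$. Its mean is $-d_i$. We consider the following condition on a random variable $Z$:

$$\mathbb E H(Z^+)<\infty,\quad\text{and, if } r>0,\quad \mathbb Ee^{rZ}<1. \tag{2}$$

**Theorem 1.** *Let $\varphi$ be a gauge.*

*(a) Suppose every $Z^{(i)}$, $i\ge2$, satisfies (2). Then for every batching scheme, almost surely on the event $\{\ell_j=O(L(T_j))\}$,*

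$$\lim_{T\to\infty}\frac{R(T)}{\log T}=C^*.$$

*(b) Suppose some $Z^{(i)}$ violates (2). Then for every $\epsilon>0$ there is a scheme, depending only on $\varphi$ and $\epsilon$, with $\ell_j\le\max\{1,\epsilon L(T_j)\}$ whenever $T_j\ge3$, such that almost surely*

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}=\infty.$$

The mechanism is as follows. A run of high rewards from arm $i$ multiplies its selection probability by roughly the exponential of the corresponding sum of $Z^{(i)}$'s. Immediate feedback corrects this quickly, but a long batch holds the inflated probability in place. Condition (2) decides whether such runs keep exceeding $h(\log T)$. Section IV gives examples, and Appendix D contains the proof.

### B. The Optimal Number of Adaptive Batches

Let $w$ be a positive nondecreasing function with $w(T)\to\infty$, however slowly. Starting from $T_1=1$, let the agent choose

$$\ell_j=\left\lceil\frac{1+\log T_j/w(T_j)}{\pi_j}\right\rceil . \tag{3}$$

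This enlarges the iPASE batch length $\lfloor1/\pi_j\rfloor$ of [4]. The idea of increasing the amount of exploration per batch also appears in [9], [10].

**Theorem 2.** *Under (3), almost surely,*

$$\lim_{T\to\infty}\frac{R(T)}{\log T}=C^*,\qquad \limsup_{T\to\infty}\frac{B(T)}{w(T)\log\log T}\le\sum_{i=2}^I\frac2{\Delta_i^2}.$$

*Conversely, for every batching scheme, $B(T)/\log\log T\to\infty$ almost surely on the event $\{\limsup_T R(T)/\log T\le C^*\}$.*

## IV. EXAMPLES

Call a function $f$ *safe* for a bandit instance if $R(T)/\log T\to C^*$ almost surely under every scheme with $\ell_j=O(f(T_j))$.

**Corollary 3.** *Let $c,\gamma>0$ and $\alpha\ge2$.*

1. *$T\exp(-c(\log T)^{1/\alpha})$ is safe if and only if $\mathbb E(Y_{i,1}^+)^\alpha<\infty$ for all $i\ge2$. In particular, $Te^{-c\sqrt{\log T}}$ is always safe.*
2. *$T(\log T)^{1-\gamma}$ is safe if and only if $\mathbb E\exp(Z^{(i)}/\gamma)<1$ for all $i\ge2$.*
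3. *For rewards $\mathcal N(\mu_i,\sigma_i^2)$, the condition in part 2 is $\gamma>\max_{i\ge2}\sigma_i^2$.*
4. *$T(\log T)^\beta$ is safe for all instances with rewards in $[0,1]$ if and only if $\beta\le3/4$.*

*Proof.* For part 1, take $\varphi(x)=\alpha\log(1+x/c')$, so that $r=0$ and $h(x)=c'(x^{1/\alpha}-1)$. Apply Theorem 1(a) with $c'=c$ and Theorem 1(b) with $c'=2c$. For part 2, take $\varphi(x)=x/\gamma$.

With $\Lambda_i(s)=\log\mathbb Ee^{s(Y_{i,1}-\mu_i)}$, the condition in part 2 reads

$$\Lambda_i(\Delta_i/\gamma)<\Delta_i^2/(2\gamma).$$

Substituting $\Lambda_i(s)=\sigma_i^2s^2/2$ gives part 3.

For rewards in $[0,1]$, $\Lambda_i''(s)$ is the variance of an exponentially tilted law on $[0,1]$. It is at most $1/4$, with equality for at most one $s$. Hence $\Lambda_i(s)<s^2/8$ for $s>0$, and $\gamma=1/4$ qualifies. For a Bernoulli$(1/2)$ arm, $\Lambda_i(s)=s^2/8+O(s^4)$. So any $\gamma<1/4$ fails when $\Delta_i$ is small. ∎

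Part 1 with $\alpha=2$ contains Theorem 1 of [4], under the same assumptions on the rewards. By part 4, a fixed grid with $(4/3+o(1))\log T/\log\log T$ batches suffices for all rewards in $[0,1]$.

The adversary in Theorem 1(b) observes the history, as the model of [4] allows. We do not classify individual fixed grids, but the next result shows that they can fail too.

**Proposition 4.** *Let $\alpha>2$, and suppose some suboptimal arm has $\mathbb P(Y_{i,1}>y)=y^{-\alpha}$ for $y\ge1$. On the deterministic grid*

$$T_1=3,\qquad \ell_j=\big\lceil T_j\exp\big(-(\log T_j)^{1/\alpha}\big)\big\rceil,$$

*we have $\limsup_TR(T)/\log T=\infty$ almost surely.*

Here the variances are finite, $T_{j+1}/T_j\to1$, and $B(T)$ outgrows every power of $\log T$. The proof is in Appendix E.

## V. PROOF OF THEOREM 2

We first reduce the regret to the effort spent in single batches. Theorem 1 relies on this reduction as well. Whenever a suboptimal arm $i$ is fixed, we drop its index and write $n_j=N_i(T_j)$.

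**Proposition 5.** *For every batching scheme, almost surely,*

$$\liminf_{j\to\infty}\frac{d_iN_i(T_j)}{\log T_j}\ge1\qquad(i\ge2), \tag{4}$$

*and the following statements are equivalent:*

- *(A) $a_{i,j}=o(\log T_j)$ for every $i\ge2$;*
- *(B) $\limsup_TR(T)/\log T\le C^*$;*
- *(C) $\log T_{j+1}\sim\log T_j$, and $d_iS_i(T)\sim\log T$ for every $i\ge2$.*

*When they hold, $R(T)/\log T\to C^*$.*

*Proof.* The bound (4) is due to [4], and we include a short argument. Fix $\epsilon>0$. By (iii), there is $k_0$ such that $p_k\ge e^{-(1+\epsilon)dn_j}$ for $k_0\le k<j$. By (ii), for large $j$,

$$2n_j\ge S(T_j)\ge(T_j-T_{k_0})e^{-(1+\epsilon)dn_j}.$$

Taking logarithms gives (4).

Next we show that each of (A) and (B) implies

$$d_iS_i(T_j)\sim\log T_j\qquad(i\ge2). \tag{5}$$

For (B), this follows from (4), (ii) and $C^*=\sum\Delta_i/d_i$.

Assume (A). Call batch $k$ *light* if $dS(T_k)>(1+2\epsilon)\log T_{k+1}$. By (ii) and (iii), every late light batch has $p_k\le T_{k+1}^{-1-\epsilon}$. Since $\sum_tt^{-1-\epsilon}<\infty$, the light batches carry finite total effort. As $S(T)\to\infty$, infinitely many batches are not light. If $k$ is the last of these before $j$, then

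$$S(T_j)\le S(T_k)+a_k+O(1)\le(1+2\epsilon+o(1))\frac{\log T_j}d .$$

Together with (4), this proves (5).

From (5) and (iii), $p_j=T_j^{-1+o(1)}$. Therefore

$$\ell_j\le S(T_{j+1})/p_j\le T_j^{1+o(1)}\log T_{j+1},$$

which gives $\log T_{j+1}\sim\log T_j$. Monotonicity of $S$ then extends (5) to all $T$, proving (C).

Finally, (C) gives $a_j=S(T_{j+1})-S(T_j)=o(\log T_j)$, which is (A). By (ii), it also gives $R(T)/\log T\to C^*$, and hence (B). ∎

We now prove Theorem 2. Under (3), fact (i) gives, for large $j$,

$$\frac{\log T_j}{w(T_j)}\le\max_{i\ge2}a_{i,j}\le2+\frac{\log T_j}{w(T_j)}.$$

The upper bound is (A), so $R(T)/\log T\to C^*$.

Put $\kappa=\sum_{i\ge2}1/d_i$ and $G_j=\sum_{i\ge2}S_i(T_j)$. By (C), $G_j\sim\kappa\log T_j$. The lower bound then yields

$$\log G_{j+1}-\log G_j\ge\frac{1-o(1)}{\kappa\,w(T_j)}.$$

Sum this over large $j<B(T)$, using $w(T_j)\le w(T)$ and $\log G_{B(T)}\le\log\log T+O(1)$. This gives the bound on $B(T)$.

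For the converse, (B) implies $\log\log T_{j+1}-\log\log T_j\to0$, so $\log\log T_{j+1}=o(j)$. Since $T<T_{B(T)+1}$, we obtain $\log\log T=o(B(T))$. ∎

## APPENDIX

### A. OUTLINE

1. Section B proves two random walk lemmas, one for each side of (2).
2. Section C bounds the selection probabilities of the batched algorithm by a reflected random walk.
3. Sections D and E prove Theorem 1 and Proposition 4.

### B. TECHNICAL TOOLS

#### 1) Properties of Gauges

Concavity of $\varphi$ gives

$$H(x+y)\le H(x)H(y),\qquad rx\le\varphi(x)\le\varphi(1)(1+x).$$

The function $h(e^u)=\varphi^{-1}(u)$ is convex and vanishes at $0$, so $h(x)/\log x$ is nondecreasing. Thus, for $x\ge e$ and $A\ge0$,

$$h(e^Ax)\ge\Big(1+\frac A{\log x}\Big)h(x),\qquad\frac{h(x)}{\log x}\ge h(e)>0. \tag{6}$$

#### 2) Random Walks with Negative Drift

The next two lemmas are of a classical type; see [12]–[14] for related results. We prove the forms we need.

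**Lemma 6.** *Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d., bounded below, with negative mean, and suppose $\zeta$ satisfies (2). Let $V_0=0$ and $V_n=(V_{n-1}+\zeta_n)^+$. Then $H(V_n)=o(n)$ almost surely.*

*Proof.* Take $x$ large enough that $x+\zeta>0$. Let $s=s(x)>0$ be the right derivative of $\varphi$ at $x$, which decreases to $r$. By concavity,

$$D_x(z):=\frac1s\Big(\frac{H(x+z)}{H(x)}-1\Big)\le\frac{e^{sz}-1}s .$$

As $x\to\infty$, the right side tends to $g(z)$, where $g(z)=(e^{rz}-1)/r$ if $r>0$ and $g(z)=z$ if $r=0$. In both cases $\mathbb Eg(\zeta)<0$.

We claim that $D_x(z)\le CH(z)$ for $z\ge0$, uniformly in large $x$. There are three cases.

- If $r>0$, this follows from $H(x+z)\le H(x)H(z)$ and $s\ge r$.
- If $r=0$ and $z\le1/s$, then $D_x(z)\le2z\le CH(z)$.
- If $r=0$ and $z>1/s$, concavity gives $\varphi(x+z)-\varphi(x)\le1+\varphi(z)-\varphi(1/s)$. Since $H(1/s)\ge1/s$ for small $s$, we get $D_x(z)\le eH(z)$.

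Fatou's lemma and its reverse now give

$$\limsup_{x\to\infty}\mathbb ED_x(\zeta)^+\le\mathbb Eg(\zeta)^+<\mathbb Eg(\zeta)^-\le\liminf_{x\to\infty}\mathbb ED_x(\zeta)^-.$$

Put $J_n=H(V_n)-H(V_{n-1})$. It follows that there are $\rho<1$ and $C'<\infty$ with

$$\mathbb E[J_n^+\mid V_{n-1}]\le\rho\,\mathbb E[J_n^-\mid V_{n-1}]+C'.$$

The constant $C'$ covers bounded values of $V_{n-1}$, because $J_n^+\le H(V_{n-1})H(\zeta_n^+)$. Submultiplicativity also shows that each $J_n$ is integrable.

Let $\nu=\min\{n\ge1:V_n=0\}$. The negative drift gives $\mathbb E\nu<\infty$. Every partial sum of the $J_n$ is nonnegative, so $\sum_{n\le\nu\wedge k}J_n^-\le\sum_{n\le\nu\wedge k}J_n^+$. Summing the last display up to $\nu\wedge k$ and letting $k\to\infty$ gives

$$\mathbb E\max_{n\le\nu}H(V_n)\le1+\mathbb E\sum_{n\le\nu}J_n^+\le1+\frac{C'\,\mathbb E\nu}{1-\rho}.$$

The maxima of $H(V)$ between successive visits to $0$ are therefore i.i.d. and integrable. The largest of the first $n$ of them is $o(n)$ almost surely, and it is at least $H(V_n)$. ∎

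**Lemma 7.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. with finite negative mean, and suppose $Z$ violates (2). Fix $K>0$. Almost surely there are infinitely many $m$ for which some $n$ satisfies*

$$m<n\le m+m^{1/3},\qquad\sum_{l=m+1}^nZ_l\ge h(Kn).$$

*Proof.* If $\mathbb EH(Z^+)=\infty$, the second Borel–Cantelli lemma gives $H(Z_n^+)>Kn$ infinitely often. Take $m=n-1$.

Otherwise $r>0$ and $1\le\mathbb Ee^{rZ}<\infty$. Put

$$U_k=\sum_{l\le k}Z_l,\qquad \nu=\min\{k:U_k<0\},\qquad M=\max_{0\le k\le\nu}U_k .$$

The process $e^{rU_k}$ is a submartingale. If $\mathbb Ee^{rM}$ were finite, dominated convergence would give $1\le\mathbb Ee^{rU_\nu}<1$. Hence $\mathbb Ee^{rM}=\infty$.

For small $s>0$ we have $\mathbb Ee^{sZ}<1$. So $\mathbb P(\nu>k)\le(\mathbb Ee^{sZ})^k$ decays geometrically.

Cut the walk at its strict descending ladder times. The pieces are i.i.d. Almost surely, the $k$th piece starts at a time $m_k\sim k\,\mathbb E\nu$ and has length $O(\log k)$. By Borel–Cantelli, its height $M_k$ satisfies $\limsup_ke^{rM_k}/k=\infty$. Take $m=m_k$, and let $n$ be the time at which this height is reached. The claim follows from $h(Kn)\le r^{-1}\log(Kn)$. ∎

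### C. ACTION SELECTION CHARACTERISTICS

Fix a suboptimal arm $i$. By (ii), our conclusions depend only on the law of the history. We may therefore construct that history as we wish.

#### 1) Exponential Clocks

Let $X_1,X_2,\dots$ be i.i.d. copies of $Y_{i,1}$, used as the successive rewards of arm $i$. Give the other arms independent reward sequences in the same way. Independently, let $E_0,E_1,\dots$ be i.i.d. exponential variables of mean one.

Set $\tau_0=0$, and pull arm $i$ for the $(n+1)$st time at

$$\tau_{n+1}=\min\Big\{t>\tau_n:\ \sum_{u=\tau_n+1}^t-\log(1-p(u))\ge E_n\Big\}.$$

At all other times, draw the action from the Thompson sampling distribution conditioned on $A_t\ne i$. By memorylessness, the history has the correct law.

Since $p\le-\log(1-p)$ always, and $-\log(1-p)\le2p$ for $p\le1/2$, we have for all large $n$

$$\frac{E_n}2\le\sum_{\tau_n<t\le\tau_{n+1}}p(t)\le1+E_n. \tag{7}$$

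#### 2) Selection Probabilities up to Constants

Define

$$\lambda_n=\mu_1-\frac{X_1+\dots+X_n}{n+1},\qquad F(n)=\frac{(n+1)\lambda_n^2}2,\qquad q(n)=\frac{e^{-F(n)}}{\sqrt n}.$$

By the law of the iterated logarithm, $\lambda_n=\Delta+o(n^{-1/3})$ almost surely. Fan and Glynn [6] use an approximation like the next one, and the associated random walk, in the case of immediate feedback.

**Lemma 8.** *There are constants $0<c_1<c_2$ such that, almost surely, $c_1q(n_j)\le p_j\le c_2q(n_j)$ for all large $j$ with $n_j\le T_j^{1/4}$.*

*Proof.* Write $T=T_j$ and $n=n_j$, and let $Q$ be the standard normal tail. For large $j$, $\hat\mu_1$ is the largest estimate. Arm $i$ is played if $\theta_i>\hat\mu_1\ge\theta_k$ for all $k\ne i$, and only if $\theta_i\ge\theta_1$. Thus

$$2^{1-I}\,Q\Big(\frac{\hat\mu_1-\hat\mu_i}{\hat\sigma_i}\Big)\le p_j\le Q\Big(\frac{\hat\mu_1-\hat\mu_i}{\sqrt{\hat\sigma_1^2+\hat\sigma_i^2}}\Big).$$

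By (i) and the law of the iterated logarithm, $\hat\mu_1-\mu_1=O(T^{-2/5})$ and $\hat\sigma_1^2/\hat\sigma_i^2=O(T^{-3/4})$. So both arguments of $Q$ have the form

$$z=\sqrt{n+1}\,\lambda_n\big(1+O(T^{-2/5})\big).$$

As $nT^{-2/5}\to0$, we have $z^2/2=F(n)+o(1)$ and $z\sim\Delta\sqrt n$. Now use $Q(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. ∎

Let $Z_l=\Delta(X_l-(\mu_1+\mu_i)/2)$. These are i.i.d. copies of $Z^{(i)}$. More generally, put

$$Z_l(\lambda)=\lambda\Big(X_l-\mu_1+\frac\lambda2\Big)=\frac\lambda\Delta\Big(Z_l+\frac{\Delta(\lambda-\Delta)}2\Big).$$

The quadratic $\lambda\mapsto\lambda\mu_1-\lambda^2/2-\sum_{l\le n}Z_l(\lambda)$ has maximum $F(n)$, attained at $\lambda_n$. Evaluating the quadratics for $m$ and $n$ at each other's maximizers gives, for $m\le n$,

$$\sum_{l=m+1}^nZ_l(\lambda_n)\le F(m)-F(n)\le\sum_{l=m+1}^nZ_l(\lambda_m). \tag{8}$$

#### 3) Comparison with a Reflected Random Walk

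Fix $\delta>0$ and define

$$\zeta_l=\max\{Z_l,-1/\delta\}+\delta(2+E_l),\qquad V_n=\max_{0\le m\le n}\sum_{l=m+1}^n\zeta_l. \tag{9}$$

The $\zeta_l$ are i.i.d., and $V_n=(V_{n-1}+\zeta_n)^+$. This walk does not depend on the batching scheme.

**Proposition 9.** *Almost surely on the event $\{\log T_{j+1}\sim\log T_j\}$,*

$$T_jp_j=O\Big(\exp\big((1+n_j^{-1/3})V_{n_j}\big)\Big).$$

*Proof.* Let $j$ be large and $n=n_j$. If $dn>3\log T_j$, then (iii) gives $T_jp_j\le1$. So assume $dn\le3\log T_j$.

Let $\mathcal K$ be the set of $k<j$ with $T_{k+1}>T_j/2$. Then $\sum_{k\in\mathcal K}\ell_k\ge T_j/2$, and $\log T_k\sim\log T_j$ uniformly on $\mathcal K$. By (4), every $k\in\mathcal K$ satisfies

$$n/4\le n_k\le n\le T_k^{1/4}.$$

Lemma 8 therefore gives $p_j\le(c_2/c_1)\,p_k\,e^{F(n_k)-F(n)}$.

The batches $k<j$ with $n_k=m$ lie within $(\tau_m,\tau_{n+1}]$. By (7), their total effort is at most

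$$W_m=\sum_{l=m}^n(1+E_l).$$

Multiplying the bound on $p_j$ by $\ell_k$ and summing over $\mathcal K$ yields

$$T_jp_j\le\frac{2c_2}{c_1}\sum_{n/4\le m\le n}W_m\,e^{F(m)-F(n)}. \tag{10}$$

For these $m$, we have $1/2\le\lambda_m/\Delta\le1+n^{-1/3}$ and $\Delta(\lambda_m-\Delta)/2\le\delta$. Also, by (9),

$$\sum_{l=m+1}^n(Z_l+\delta)\le\sum_{l=m}^n\zeta_l+\frac1\delta-\delta W_m\le V_n+\frac1\delta-\delta W_m .$$

The upper bound in (8) now gives

$$F(m)-F(n)\le(1+n^{-1/3})V_n+\frac2\delta-\frac{\delta W_m}2 .$$

Since $W_m\ge n-m$, we have $W_me^{-\delta W_m/2}\le(4/\delta)e^{-\delta(n-m)/4}$. Substituting into (10) and summing the geometric series completes the proof. ∎

### D. PROOF OF THEOREM 1

#### 1) Sufficiency

Fix a suboptimal arm. We first check that Lemma 6 applies to (9) when $\delta$ is small. As $\delta\downarrow0$, we have $\mathbb E\zeta_1\to-d<0$. If $r>0$, we also have $\mathbb Ee^{r\zeta_1}\to\mathbb Ee^{rZ_1}<1$. For $\delta\varphi(1)<1$, independence gives

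$$\mathbb EH(\zeta_1^+)\le\mathbb EH(Z_1^+)\,\mathbb EH(\delta(2+E_1))<\infty.$$

Fix such a small $\delta$. Then $H(V_n)=o(n)$ almost surely.

Work on the event $\{\ell_j=O(L(T_j))\}$. Since $L(T)\le T\log T$, we have $\log T_{j+1}\sim\log T_j$. We claim that

$$T_jp_j=o\big(e^{h(\log T_j)}\big). \tag{11}$$

Along indices with $dn_j>3\log T_j$, this follows from (iii). Along the other indices, $n_j\asymp\log T_j$ by (4). Fix $A>1$ and put $x_j=e^{-A}\log T_j$. For large such $j$, we have $V_{n_j}\le h(x_j)$ and $n_j^{-1/3}\le1/\log x_j$. By (6),

$$(1+n_j^{-1/3})V_{n_j}\le\Big(1+\frac1{\log x_j}\Big)h(x_j)\le h(\log T_j)-(A-1)h(e).$$

Since $A$ is arbitrary, Proposition 9 gives (11).

Consequently $a_j=(\ell_j/T_j)\,T_jp_j=o(\log T_j)$. This holds for every suboptimal arm, so Proposition 5 proves part (a).

#### 2) Necessity

The adversary works in stages $k=1,2,\dots$. At an end point $T_j$ in stage $k$, it checks whether

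$$T_j\ge3\quad\text{and}\quad\lfloor\epsilon L(T_j)\rfloor\,\pi_j\ge k\log T_j. \tag{12}$$

If so, it sets $\ell_j=\lfloor\epsilon L(T_j)\rfloor$ and moves to stage $k+1$. Otherwise it sets $\ell_j=1$.

Suppose every stage ends. For large $k$, the batch that ends stage $k$ gives $\sum_{i\ge2}S_i(T_{j+1})\ge k\log T_j$, while $\log T_{j+1}\sim\log T_j$. By (ii), $\limsup_T R(T)/\log T=\infty$. It remains to show that every stage ends almost surely.

Consider the event that some stage never ends. Then all late batches have length one. Fix an arm that violates (2). Proposition 5 gives $dN(T)\sim\log T$, so Lemma 8 applies at all large times.

Fix an integer $A\ge1$, and apply Lemma 7 with $K=2de^A$. The infinite set of indices $m$ that it provides depends only on $(X_l)$. By independence, infinitely many of them also have $E_m\ge1$. Take such a large $m$ with its associated $n$, and put $T=\tau_n$.

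By (7) and Lemma 8,

$$\frac12\le\sum_{\tau_m<t\le\tau_{m+1}}p(t)\le c_2\,T\,q(m).$$

Since $p(T+1)\ge c_1q(n)$ and $n\le2m$, it follows that

$$T\,p(T+1)\ge\frac{c_1}{4c_2}\,e^{F(m)-F(n)}.$$

Now use the lower bound in (8). As $n-m\le n^{1/3}$ and $\lambda_n=\Delta+o(n^{-1/3})$,

$$F(m)-F(n)\ge(1-n^{-1/3})\,h(Kn)-1.$$

Put $x=2dn$, so that $Kn=e^Ax$ and $x\ge\log T$. By (6), for large $n$,

$$F(m)-F(n)\ge\Big(1+\frac A{2\log x}\Big)h(x)-1\ge h(\log T)+\frac{A\,h(e)}2-1 .$$

Thus, for infinitely many $T$,

$$\frac{L(T)\,p(T+1)}{\log T}\ge\frac{c_1}{4c_2}\,e^{Ah(e)/2-1}.$$

Since $A$ is arbitrary, the left side is unbounded in $T$. All large $T$ are end points, and $\pi_j\ge p_j$ for large $j$. Hence (12) is eventually met in the stage that supposedly never ends. That event is therefore null, which proves part (b). ∎

### E. PROOF OF PROPOSITION 4

Apply the construction of Section C to the Pareto arm, with $\delta$ small enough that $\mathbb E\zeta_1<0$. We have $\zeta_l\ge Z_l$ and $\mathbb E\zeta_1^2<\infty$. Both $Z_1$ and $\zeta_1$ have upper tails of order $x^{-\alpha}$.

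#### 1) An Isolated Large Reward

We claim that almost surely, for every integer $K\ge1$, infinitely many $n$ satisfy

$$\max_{m<n}V_m\le\frac{n^{1/\alpha}}K,\qquad Z_n\ge Kn^{1/\alpha}. \tag{13}$$

For a large integer $M$, put $b=M^{1/\alpha}/(4\alpha K)$ and $s=(\log b)/(2b)$. Since $se^{sb}\to0$,

$$\mathbb Ee^{s(\zeta_1\wedge b)}\le1+s\,\mathbb E\zeta_1+\tfrac12s^2e^{sb}\,\mathbb E\zeta_1^2\le1 .$$

Let $V'$ be the reflected walk with increments $\zeta_l\wedge b$. By time reversal, $V_m'$ is distributed as the maximum of the partial sums up to time $m$. The supermartingale maximal inequality gives

$$\mathbb P(V_m'>4\alpha b)\le b^{-2\alpha}=O(M^{-2}).$$

So $\max_{m\le2M}V_m'\le M^{1/\alpha}/K$ with probability $1-O(1/M)$.

For $M<n\le2M$, consider the event that $Z_n\ge K(2M)^{1/\alpha}$ and $\zeta_l\le b$ for all $l<n$. These events are disjoint. Each has probability at least $c/M$, for some $c>0$ independent of $M$. On each of them, $V_m=V'_m$ for $m<n$.

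Hence (13) holds for some $n\in(M,2M]$ with probability bounded away from zero. It therefore holds infinitely often with positive probability. Because the drift is negative, changing finitely many increments changes only finitely many $V_m$. Kolmogorov's zero–one law proves the claim.

#### 2) The Following Batch

By (ii), it suffices to show that the event $\{S(T)=O(\log T)\}$ is null. On this event $n_j\asymp\log T_j$ by (4), so Lemma 8 applies to all large $j$.

The Borel–Cantelli lemma gives two further facts. First, $E_l\ge l^{-2}$ for all large $l$. Second, only finitely many pulls of the arm occur at times $t$ with $p(t)\le1/(t\log^2t)$.

Choose $K$ large, depending on the sample path, and then a large $n$ satisfying (13). Let batch $j$ contain the $n$th pull, so that $n_j<n\le n_{j+1}$ and $n\asymp\log T_j$. Proposition 9 gives

$$a_j=O\Big(\exp\big(2n^{1/\alpha}/K-(\log T_j)^{1/\alpha}\big)\Big),$$

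so $a_j\le n^{-3}$. If this batch contained another pull of the arm, (7) would give $\min\{E_{n-1},E_n\}\le2n^{-3}$, contrary to the first fact. Hence $n_j=n-1$ and $n_{j+1}=n$.

By (8), $F(n-1)-F(n)\ge Z_n/2$. By the second fact, $p_j\ge1/(T_{j+1}\log^2T_{j+1})$. Lemma 8 now yields

$$a_{j+1}\ge\frac{c_1}{2c_2}\cdot\frac{\exp\big(Kn^{1/\alpha}/2-(\log T_{j+1})^{1/\alpha}\big)}{\log^2T_{j+1}}\ge\exp(n^{1/\alpha}).$$

This contradicts $a_{j+1}\le S(T_{j+2})=O(n)$. ∎
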